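# LIKELIHOOD ASYMPTOTICS OF NON-CAUSAL LINEAR FIELDS AND EFFICIENT ESTIMATION UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We prove local asymptotic normality of linear random fields in $\mathbb Z^d$ under perturbations of the trend and of the filter. The filter may be any square summable sequence whose transfer function is non-zero almost everywhere. The innovations have four moments and a density, positive on an interval, with finite Fisher information for location and scale. The perturbations satisfy a Noether-type condition and a boundedness condition. The information about the trend is that of a Gaussian field whose innovations have variance $1/I$ inside the observation window and $1$ outside, where $I$ is the Fisher information for location. When the spectrum has a non-degenerate power-law pole at the origin, we determine the efficiency bound for smooth regression. For a known filter we attain it, adaptively if the innovations are symmetric. For such fields the possible gain over the best linear estimator of the mean grows more slowly than any power of $I$, and for $d\ge2$ it is in general not determined by the covariance and the innovation law.

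*MSC:* 60G60; 62M40; 62F12

RÉSUMÉ. – Nous établissons la normalité asymptotique locale de champs linéaires non causaux sur $\mathbb Z^d$ dont la fonction de transfert est presque partout non nulle, sous des conditions de régularité sur les innovations et sur les perturbations. Nous en déduisons la borne d'efficacité pour une régression lisse lorsque le spectre a un pôle non dégénéré à l'origine, et nous l'atteignons lorsque le filtre est connu.

## 1. Introduction and main results

Let $\{X_t,\ t\in\mathbb Z^d\}$ be the linear random field
$$X_t=\sum_{u\in\mathbb Z^d}b_u\zeta_{t+u},\tag{1.1}$$
where the innovations $\zeta_u$ are i.i.d. with mean $0$ and variance $1$, and the filter $b\in\ell^2=\ell^2(\mathbb Z^d)$ is real. Doukhan, Lang and Surgailis [10] studied the long-range dependent case
$$b_u=B_0(u/|u|)|u|^{-\beta},\qquad d/2<\beta<d,\tag{1.2}$$
with $B_0$ bounded and piecewise continuous. They proved a uniform reduction principle for weighted empirical processes, and deduced that in a regression with errors (1.1) the robust M- and R-estimators are asymptotically equivalent to least squares. For time series, see Beran [3], Koul and Mukherjee [16], and Giraitis, Koul and Surgailis [13]. With independent errors, in contrast, a suitable M-estimator improves on least squares by a factor equal to the Fisher information. One would like to know whether the equivalence reflects a weakness of these estimators or a property of the model. This is a question about the likelihood of (1.1).

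For Gaussian time series the efficiency theory is well developed, see Adenstedt [1], Dahlhaus [8], Cohen et al. [6], and Takabatake, Yu and Zhang [21]. In the non-Gaussian case, local asymptotic normality (LAN) was obtained by Swensen [20] and Kreiss [17] for causal AR and ARMA models, and by Hallin et al. [15] for regression with causal fractional ARIMA errors. Non-causal models of finite order were treated by Breidt et al. [5], Lii and Rosenblatt [18], and Gassiat [11,12], in [11] also for $d>1$. These non-Gaussian results rest on an explicit inverse filter. We know of no LAN theorem for a non-Gaussian, non-causal field with a general filter. Long-range dependence adds a further difficulty, since the innovations outside the observation window affect the sample to the same order as those inside.

Our only standing assumption on the filter is
$$\hat b(\lambda):=\sum_ub_ue^{i\langle u,\lambda\rangle}\ne0\quad\text{for a.e. }\lambda\in\Pi:=[-\pi,\pi]^d.\tag{1.3}$$
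The innovations are assumed to have an absolutely continuous density $g$ such that, with $s=-g'/g$,
$$\{g>0\}\text{ is an interval},\qquad \mathbb E\zeta_0^4<\infty,\qquad \mathbb E(1+\zeta_0^2)s^2(\zeta_0)<\infty.\tag{1.4}$$
Put
$$I=\mathbb Es^2(\zeta_0)\ge1,\qquad \kappa=\mathbb E\zeta_0s^2(\zeta_0),\qquad r(z)=zs(z)-1-\kappa s(z)/I .$$

The field is observed on finite sets $A=A_N$ of cardinality $n\to\infty$ such that $|(A_N+j)\setminus A_N|=o(n)$ for every $j\in\mathbb Z^d$. Define $B:\ell^2\to\mathbb R^A$ by $(B\phi)_t=\sum_ub_u\phi_{t+u}$. Let $\Lambda_I$ be the multiplication by $1/I$ on $A$ and by $1$ off $A$, and put
$$R_I=B\Lambda_IB^*.$$
This matrix is invertible by (1.3), and $R_1$ is the covariance matrix of the sample.

Write $\mathbb P_N$ for the law of $X=(X_t)_{t\in A}$. Write $\mathbb Q_N$ for the law of $m_N+X^{(N)}$, where $m_N\in\mathbb R^A$ and $X^{(N)}$ is given by (1.1) with the transfer function $\hat b\,(1+n^{-1/2}\hat c_N)$. The real sequences $c_N$ converge in $\ell^2$ to some $c=(c_j)$, and
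$$\sup_N\|\hat c_N\|_\infty<\infty,\qquad\text{or else}\qquad \operatorname{ess\,inf}|\hat b|>0\ \text{ and }\ \hat b\hat c_N\to\hat b\hat c\ \text{ in }L^2(\Pi).\tag{1.5}$$
With these alternatives we associate the weights
$$\omega=\omega_N=B^*R_I^{-1}\big(m_N+n^{-1/2}c_0\kappa I^{-1}B\mathbf 1_A\big)\in\ell^2,\tag{1.6}$$
on which we impose the Noether-type condition
$$\sup_N\|\omega\|<\infty,\qquad \lim_{x\to\infty}\limsup_{N\to\infty}\sum_u\omega_u^2\,\mathbf 1\big(|\omega_u|>xn^{-1/2}\big)=0.\tag{1.7}$$
It holds trivially if $m_N=0$ and $c_0\kappa=0$. Finally, put $\eta_u=s(\zeta_u)/I$ for $u\in A$ and $\eta_u=\zeta_u$ for $u\notin A$.

THEOREM 1.1. – *Assume* (1.3), (1.4), (1.5) *and* (1.7). *Then*
$$\log\frac{d\mathbb Q_N}{d\mathbb P_N}(X)=\Delta_N-\frac12\sigma_N^2+o_P(1),$$
*where*
$$\Delta_N=\sum_{u\in\mathbb Z^d}\omega_u\eta_u+n^{-1/2}\sum_{u\in A}\Big(c_0r(\zeta_u)+s(\zeta_u)\sum_{j\ne0}c_j\zeta_{u+j}\Big),$$
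$$\sigma_N^2=\langle\omega,\Lambda_I\omega\rangle+c_0^2\,\mathbb Er^2(\zeta_0)+\sum_{j\ne0}\big(Ic_j^2+c_jc_{-j}\big).\tag{1.8}$$
*The sequences $\mathbb P_N$ and $\mathbb Q_N$ are mutually contiguous, and $\Delta_N\Rightarrow N(0,\sigma^2)$ whenever $\sigma_N\to\sigma$.*

Here $d\mathbb Q_N/d\mathbb P_N$ is the density of the absolutely continuous part. The filter need not be causal, summable or invertible, and the same formula covers short, long and negative memory.

For a pure trend, $\sigma_N^2=\langle m_N,R_I^{-1}m_N\rangle$. This is the information in a Gaussian field whose innovations have variance $1/I$ in the window and $1$ outside. It lies between the Gaussian value $\langle m_N,R_1^{-1}m_N\rangle$ and $I$ times that value, which is the bound given by Zamir's inequality [23].

We now specialize to long-range dependence. Suppose that for some $0\le\gamma<d/2$ and some function $k$, homogeneous of degree $-\gamma$,
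$$L^{-\gamma}\hat b(\lambda/L)\to k(\lambda)\ \text{ in }L^2_{\rm loc}(\mathbb R^d)\quad(L\to\infty),\qquad \operatorname*{ess\,inf}_{\lambda\in\Pi}|\lambda|^\gamma|\hat b(\lambda)|>0.\tag{1.9}$$
Let $K$ be the distribution with Fourier transform $k$. The filters (1.2) satisfy the first condition, with $\gamma=d-\beta$ and $K(x)=B_0(x/|x|)|x|^{-\beta}$ (see Section 5). The second is an additional non-degeneracy assumption. For $D=(0,1)^d$ and $v\in C^\infty(\mathbb R^d)$, put
$$\mathcal J_I(v)=\min\Big\{I\int_D\Phi^2+\int_{\mathbb R^d\setminus D}\Phi^2:\ \int K(y-x)\Phi(y)\,dy=v(x),\ x\in D\Big\}.\tag{1.10}$$
The constraint on $\Phi\in L^2(\mathbb R^d)$ means that $\int\Phi\,(K*W)=\int vW$ for all $W\in C_c^\infty(D)$.

THEOREM 1.2. – *Assume* (1.9), *and let $A_N=\{1,\dots,N\}^d$ and $m_{N,t}=N^{\gamma-d/2}v(t/N)$. Then, for any $I\ge1$ and any value of $c_0\kappa$, condition* (1.7) *holds, and*
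$$\lim_{N\to\infty}\langle m_N,R_I^{-1}m_N\rangle=\mathcal J_I(v).$$

The ratio $\mathcal G(I)=\mathcal J_I(1)/\mathcal J_1(1)$ is therefore the largest possible gain in efficiency over the best linear unbiased estimator (BLUE) of the mean. If $k$ is constant, which is the usual short memory case, then $\mathcal G(I)=I$.

THEOREM 1.3. – *Assume* (1.9) *with $\gamma>0$, and let $I>1$.*

(i) *One has $1\le\mathcal G(I)<I$, and $\mathcal G(I)=O(I^\varepsilon)$ as $I\to\infty$ for every $\varepsilon>0$.*

(ii) *Let $k(\lambda)=|\lambda|^{-\gamma}$. Then $\mathcal G(I)=1$ if $\gamma$ is an even integer, and $\mathcal G(I)>1$ otherwise.*

(iii) *Let $d\ge2$. The transfer functions $\hat b(\lambda)e^{ij\lambda_1/|\lambda|}$, $j=1,2,\dots$, satisfy* (1.9) *and give fields with the same covariance as $X$. Their gains tend to $1$ as $j\to\infty$.*

Thus information bounds proportional to $I$, familiar from short memory models, fail for the mean under long memory, already for $d=1$. By (ii) and (iii), the bound depends in general on the phase of the filter. Part (ii) applies to
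$$\hat b(\lambda)=\Big(\sum_{i=1}^d2(1-\cos\lambda_i)\Big)^{-\gamma/2}.\tag{1.11}$$
For $\gamma=2$ and $d\ge5$ this is the stationary solution of the lattice Poisson equation $-\Delta X=\zeta$. For this field the BLUE of the mean is efficient under every innovation law satisfying (1.4).

Our assumptions on $\zeta_0$ are stronger than those of [10], and we do not treat transfer functions that vanish on a set of positive measure.

Section 2 gives efficient regression estimators and the information about filter parameters. Theorem 1.1 is proved in Sections 3 and 4, Theorems 1.2 and 1.3 in Section 5, and the result on estimators in Section 6. A central tool is a reduction principle for weighted sums of a non-stationary linear field close to white noise.

For a finite set $S\subset\mathbb Z^d$ and $H\in C^2(\mathbb R^S)$, put $H_u(z)=H((z_{u+j})_{j\in S})$ and $\bar H_j=\mathbb E(\partial_jH)_0(\zeta)$. Let $\|H\|$ be the largest sup-norm of the first and second partial derivatives of $H$.

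LEMMA 1.4. – *Let $y=y^0+M\zeta$, where $y^0$ is a non-random sequence and $M$ is an operator on $\ell^2$ of norm at most $3$. For any finitely supported $\phi$,*
$$\operatorname{Var}\sum_u\phi_u\Big(H_u(\zeta+y)-H_u(\zeta)-\sum_{j\in S}\bar H_jy_{u+j}\Big)\le C\|H\|^2\sum_u\phi_u^2\sum_{j\in S}\mathbb Ey_{u+j}^2,$$
*where $C$ depends only on $S$ and $\mathbb E\zeta_0^4$.*

The idea behind Theorem 1.1 is as follows. A dimension count shows that the linear span of the data nearly contains most innovations in $A$, and is nearly orthogonal to the others. The score of the model is the conditional expectation, given the data, of the divergence of any vector field in the space of innovations that produces the required motion of the data. This freedom of choice is familiar from the variational formula for Fisher information of Artstein, Ball, Barthe and Naor [2]. We add a vector field with values in the kernel of $B$, which turns $s(\zeta_u)$ into $\zeta_u$ for all $u\notin A$. Lemma 1.4 shows that the resulting divergence is almost a function of the data. The model is then approximately an exponential family, and LAN follows without any formula for the likelihood.

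## 2. Some applications

### 2.1. Regression estimators

Assume (1.4) and (1.9), and consider the model
$$Y_t=\sum_{i=1}^p\theta_iv_i(t/N)+X_t,\qquad t\in A_N=\{1,\dots,N\}^d,$$
where the $v_i$ are smooth and linearly independent on $D$. Let $V$ be the design matrix and $a_N=N^{d/2-\gamma}$. Let $\mathbf J_I$ be the positive definite matrix of the quadratic form $\theta\mapsto\mathcal J_I(\sum\theta_iv_i)$.

By Theorems 1.1 and 1.2, the model is LAN with rate $a_N$ and information $\mathbf J_I$. By Hájek's convolution theorem [14], the limit law of $a_N(\hat\theta-\theta)$ for any regular estimator is then a convolution of $N(0,\mathbf J_I^{-1})$ with another law. The BLUE $\bar\theta$ has asymptotic covariance $\mathbf J_1^{-1}$. The least squares estimator does no better, and neither do the estimators equivalent to it.

To reach the bound, let the filter be known and estimate the innovations by $\hat\zeta=B^*R_1^{-1}(Y-V\bar\theta)$. For a function $h$ and a number $J\ge1$, put
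$$\hat\theta(h,J)=(V^*R_J^{-1}V)^{-1}V^*R_J^{-1}\Big(Y-B\mathbf 1_A\big(h(\hat\zeta)-\mathbb Eh(\hat\zeta)\big)\Big),\tag{2.1}$$
where $h$ acts coordinatewise. This estimator is equivariant, hence regular. The centering vanishes if $g$ is symmetric and $h$ is odd.

For unknown symmetric $g$ we omit the centering and estimate $s$ by penalized least squares, in the spirit of Cox [7]. Enumerate the functions $(1+x)^{-2}\sin xz$, with $x>0$ rational, as $\psi_1(z),\psi_2(z),\dots$. For $i,j\le l$ put
$$\hat\Sigma_{ij}=\frac1n\sum_{u\in A}(\psi_i\psi_j)(\hat\zeta_u),\qquad \hat\mu_i=\frac1n\sum_{u\in A}\psi_i'(\hat\zeta_u),\qquad \hat\alpha=(\hat\Sigma+l^{-1}\mathrm{Id})^{-1}\hat\mu .$$
Let $\hat I$ be the point of $[1,l]$ nearest to $\langle\hat\alpha,\hat\mu\rangle$, and let $\hat h(z)=z-\hat I^{-1}\sum_{i\le l}\hat\alpha_i\psi_i(z)$.

PROPOSITION 2.1. – *Assume* (1.4) *and* (1.9).

(i) *There are $h_N\in C_c^\infty(\mathbb R)$, depending on $g$, $b$ and the $v_i$, such that $a_N(\hat\theta(h_N,I)-\theta)\Rightarrow N(0,\mathbf J_I^{-1})$.*

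(ii) *There is a sequence $l=l_N\to\infty$, depending only on $b$ and the $v_i$, such that $\hat\theta(\hat h,\hat I)$ has the same limit law for every symmetric $g$ satisfying* (1.4).

### 2.2. Parameters of the filter

Let $\vartheta\mapsto b_\vartheta\in\ell^2$ be differentiable at $\vartheta_0$, with $|\hat b_{\vartheta_0}|$ bounded away from zero. The alternatives $\vartheta_0+n^{-1/2}x$ satisfy the second version of (1.5), where $\hat c$ is the logarithmic derivative of $\hat b_\vartheta$ in the direction $x$. Theorem 1.1 gives LAN if $c_0\kappa=0$, and also on cubes whenever (1.9) holds.

If $c^+$ and $c^-$ are the even and odd parts of $c$, the last term of (1.8) equals
$$(I+1)\sum_{j\ne0}(c_j^+)^2+(I-1)\sum_{j\ne0}(c_j^-)^2 .$$
The first sum concerns the modulus of the transfer function, and the second its phase, which Gaussian data do not reveal. For the field (1.11) with an unknown scale factor, the efficient information about $\gamma$ is thus $(I+1)/2$ times its Gaussian value.

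## 3. Proof of Theorem 1.1

Put $R=R_1$. Let $P=B^*R^{-1}B$ be the orthogonal projection onto the range of $B^*$, and $Q=\mathrm{Id}-P$, so that $BP=B$ and $BQ=0$. We write $e_u$ for the basis vectors of $\ell^2$, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The symbol $\mathbf 1_A$ also denotes multiplication by the indicator of $A$, and $(T_c\phi)_u=\sum_jc_j\phi_{u+j}$. Constants $C$ do not depend on $N$.

LEMMA 3.1. – *Put $q_u=Q_{uu}$ for $u\in A$ and $q_u=P_{uu}$ for $u\notin A$. Then $\|P-\mathbf 1_A\|_{HS}^2=\sum_uq_u=o(n)$. Under* (1.7),
$$\max_u|\omega_u|\to0,\qquad \sum_u\omega_u^2q_u\to0.\tag{3.1}$$

*Proof.* – Clearly $q_u=\|(P-\mathbf 1_A)e_u\|^2$. By (1.3), the translates of $b$ span a dense subspace of $\ell^2$. So, given $\varepsilon>0$, there is a finite set $S$ such that $e_0$ lies within $\sqrt\varepsilon$ of the span of the $b_{\cdot-t}$, $t\in S$. Since $Q_{uu}$ is the squared distance from $e_u$ to the span of the $b_{\cdot-t}$, $t\in A$, we get $Q_{uu}\le\varepsilon$ whenever $u+S\subset A$. This covers all but $o(n)$ points of $A$, so $\sum_{u\in A}q_u=o(n)$. As $\operatorname{tr}P=n$, we have $\sum_{u\notin A}q_u=\sum_{u\in A}q_u$. To obtain (3.1), treat separately the $u$ with $|\omega_u|\le xn^{-1/2}$ and the remaining ones. $\square$

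Let $\rho$ be the identity, or a smooth function which is constant outside a compact set and satisfies $\mathbb E\rho(\zeta_0)=0$. Put $\partial^*\rho=s\rho-\rho'$. For $\phi\in\ell^2$ and a Hilbert–Schmidt operator $\Gamma$, define
$$\delta(\phi)=\sum_u\phi_us(\zeta_u),\qquad \delta(\Gamma\rho(\zeta))=\sum_{u\ne v}\Gamma_{uv}s(\zeta_u)\rho(\zeta_v)+\sum_u\Gamma_{uu}\,\partial^*\rho(\zeta_u).$$
Extend $\delta$ additively to finite sums $\xi$ of such vector fields.

LEMMA 3.2. – *One has $\|\delta(\phi)\|_2=\sqrt I\|\phi\|$ and $\|\delta(\Gamma\rho(\zeta))\|_2\le C_\rho\|\Gamma\|_{HS}$. If $B':\ell^2\to\mathbb R^A$ is bounded and $F\in C^1(\mathbb R^A)$ has a bounded gradient, then*
$$\mathbb E\langle\nabla F(B'\zeta),B'\xi\rangle=\mathbb EF(B'\zeta)\delta(\xi).\tag{3.2}$$

*Proof.* – The variables $s(\zeta_u)$, $\rho(\zeta_u)$ and $\partial^*\rho(\zeta_u)$ are centered and square integrable. Terms corresponding to different sets $\{u,v\}$ are orthogonal, which gives the bounds. For $\xi=e_u$ and $\xi=\rho(\zeta_v)e_u$, (3.2) is the formula $\mathbb E\varphi'(\zeta_u)=\mathbb E\varphi(\zeta_u)s(\zeta_u)$, applied with the other innovations fixed. Both sides of (3.2) are linear and continuous in $\phi\in\ell^2$ and in $\Gamma$ for the Hilbert–Schmidt norm, so the general case follows. $\square$

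LEMMA 3.3. – *Let $B',B'':\ell^2\to\mathbb R^A$ be bounded, with $B'$ onto. The total variation distance between the laws of $B'\zeta$ and $B''\zeta$ is at most $C\|(B'B'^*)^{-1/2}(B''-B')\|_{HS}$, where $C$ depends only on $g$.*

*Proof.* – We may assume that $B'B'^*=\mathrm{Id}$ and $\|B''-B'\|_{HS}\le1/2$. Put $B_\tau=B'+\tau(B''-B')$ for $0\le\tau\le1$, so that $B_\tau B_\tau^*\ge\frac14\mathrm{Id}$. The operator $\Gamma_\tau=B_\tau^*(B_\tau B_\tau^*)^{-1}(B''-B')$ satisfies $B_\tau\Gamma_\tau=B''-B'$ and $\|\Gamma_\tau\|_{HS}\le2\|B''-B'\|_{HS}$. By (3.2),
$$\frac d{d\tau}\mathbb EF(B_\tau\zeta)=\mathbb EF(B_\tau\zeta)\delta(\Gamma_\tau\zeta).$$
Integrate over $\tau$ and take the supremum over smooth $F$ with $|F|\le1$ and bounded gradient. $\square$

For finitely supported $c$ and $0\le\tau\le1$, put $\Theta_\tau=\mathrm{Id}+\tau n^{-1/2}T_c$ and $Y_\tau=\tau m_N+B\Theta_\tau\zeta$. The next lemma is proved in Section 4.

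LEMMA 3.4. – *Assume* (1.3), (1.4) *and* (1.7), *with $c$ finitely supported. For large $N$ there are random variables $\delta_{N,\tau}$ and a function $U_N\in C^1(\mathbb R^A)$ with bounded gradient such that*
$$\frac d{d\tau}\mathbb EF(Y_\tau)=\mathbb EF(Y_\tau)\delta_{N,\tau}\tag{3.3}$$
*for every $F\in C^1(\mathbb R^A)$ with bounded gradient, and such that, uniformly in $\tau\in[0,1]$,*
$$\|\delta_{N,\tau}-\Delta_N\|_2\to0,\qquad \|U_N(Y_\tau)-\mathbb EU_N(Y_\tau)-\Delta_N\|_2\to0.\tag{3.4}$$

*Proof of Theorem 1.1.* – Since $\mathbb E\zeta_0s(\zeta_0)=1$ and $\mathbb Er(\zeta_0)s(\zeta_0)=0$, we have $\mathbb E\Delta_N^2=\sigma_N^2+o(1)$. Passing to subsequences, we may assume that $\sigma_N\to\sigma$.

Suppose first that $c_N=c$ is finitely supported. Let $\mu_\tau$ be the law of $Y_\tau$, so that $\mu_0=\mathbb P_N$ and $\mu_1=\mathbb Q_N$. Put $U=U_N$ and $a(\tau)=\mathbb EU(Y_\tau)$, and normalize $U$ by $a(0)=0$. By (3.3), $\mathbb E\delta_{N,\tau}=0$. Hence, by (3.3) and (3.4),
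$$a'(\tau)=\mathbb E\big(U(Y_\tau)-a(\tau)\big)\delta_{N,\tau}=\sigma^2+o(1)$$
uniformly in $\tau$. In particular, $U$ is bounded in $L^2(\mu_\tau)$.

Fix $\tau_0\in[0,1]$ and $\chi\in C_c^\infty(\mathbb R)$. For a smooth $F$ with $|F|\le1$ and bounded gradient, put
$$F_\tau=F\,\chi(U)\exp\Big((\tau_0-\tau)U-\int_\tau^{\tau_0}a\Big).$$
These functions are bounded by a constant depending on $\chi$, and (3.3) gives
$$\frac d{d\tau}\mathbb EF_\tau(Y_\tau)=\mathbb EF_\tau(Y_\tau)\big(\delta_{N,\tau}-U(Y_\tau)+a(\tau)\big).$$
By (3.4) the right-hand side tends to zero, uniformly in $F$ and $\tau$. Integrating over $[0,\tau_0]$, we obtain
$$\big\|\chi(U)\big(\mu_{\tau_0}-e^{\tau_0U-\tau_0^2\sigma^2/2}\mu_0\big)\big\|_{TV}\to0.\tag{3.5}$$

Let $\nu$ be a limit point of the laws of $U$ under $\mu_0$. Compare total masses in (3.5) and let $\chi\uparrow1$. Since $U$ is tight under $\mu_{\tau_0}$, this gives
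$$\int e^{\tau_0x}\nu(dx)=e^{\tau_0^2\sigma^2/2},\qquad 0\le\tau_0\le1.$$
Both sides extend analytically to $0<\operatorname{Re}\tau_0<1$ and continuously to the imaginary axis, so $\nu=N(0,\sigma^2)$. By (3.4), $\Delta_N\Rightarrow N(0,\sigma^2)$. Taking $\tau_0=1$ in (3.5), we find
$$\frac{d\mathbb Q_N}{d\mathbb P_N}(X)-e^{\Delta_N-\sigma_N^2/2}\to0\quad\text{in probability}.\tag{3.6}$$

In the general case, fix $\varepsilon>0$ and choose a finitely supported $c'$ with $c_0'=c_0$ and $\|c'-c\|\le\varepsilon$. Under the second version of (1.5), require also $\|b*(c'-c)\|\le\varepsilon$. This is possible because trigonometric polynomials are dense in $L^2(|\hat b|^2d\lambda)$, and resetting one coefficient costs little. The weights (1.6) are the same for $c$ and $c'$.

Let $B'$ and $B''$ be the operators of the filters perturbed by $c'$ and by $c_N$. For large $N$ we have $B'B'^*\ge R/4$. Under the first version of (1.5), Lemma 3.1 gives
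$$\|R^{-1/2}(B''-B')\|_{HS}=n^{-1/2}\|PT_{c_N-c'}\|_{HS}\le\|c_N-c'\|+n^{-1/2}\|P-\mathbf 1_A\|_{HS}\|\hat c_N-\hat c'\|_\infty\le\varepsilon+o(1).$$
Under the second version, $R\ge C^{-1}\mathrm{Id}$, and the same norm is at most $C\|b*(c_N-c')\|\le C\varepsilon+o(1)$.

By Lemma 3.3, replacing $c_N$ by $c'$ changes the likelihood ratio by at most $C\varepsilon+o(1)$ in $L^1(\mathbb P_N)$. It changes $\Delta_N$ (in $L^2$) and $\sigma_N^2$ by at most $C\varepsilon$. Letting $\varepsilon\to0$, we obtain (3.6) and the normal limit in general.

Since $\Delta_N$ is tight, we may take logarithms in (3.6). The log-likelihood ratio converges in law to $N(-\sigma^2/2,\sigma^2)$, which implies mutual contiguity by Le Cam's first lemma [22, Example 6.5]. $\square$

## 4. Proofs of Lemmas 1.4 and 3.4

*Proof of Lemma 1.4.* – Assume $\|H\|\le1$. Denote the sum under the variance by $\mathcal S(\zeta,y)$, and put
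$$\mathcal E=\sum_u\phi_u^2\sum_{j\in S}\mathbb Ey_{u+j}^2 .$$
Note that $\|M^*e_u\|^2\le\mathbb Ey_u^2$.

The Efron–Stein inequality [4, Theorem 3.1], extended to countably many variables by martingale convergence, states that $\operatorname{Var}\mathcal S\le\sum_v\mathbb E\operatorname{Var}_v\mathcal S$. Here $\operatorname{Var}_v$ is the variance with respect to $\zeta_v$ alone. Let $\zeta^v$ be obtained by replacing $\zeta_v$ with an independent copy $\zeta_v'$. Put $a=\zeta_v'-\zeta_v$ and $y^v=y+aMe_v$.

A variance is at most the mean square distance to any constant. Take as this constant the value of $\mathcal S$ at the original $\zeta_v$, and average over the event $|\zeta_v|\le2$, whose probability is at least $3/4$. This gives
$$\operatorname{Var}\mathcal S\le\frac43\sum_v\mathbb E\,\mathbf 1(|\zeta_v|\le2)\big(\mathcal S(\zeta^v,y^v)-\mathcal S(\zeta,y)\big)^2.\tag{4.1}$$
We split the difference in two. First,
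$$|\mathcal S(\zeta^v,y^v)-\mathcal S(\zeta,y^v)|\le2\sum_{u\in v-S}|\phi_u|\sum_{j\in S}|y^v_{u+j}|.$$
Since $y^v$ has the law of $y$, this part contributes at most $C\mathcal E$ to (4.1). Second, by Taylor's formula,
$$|\mathcal S(\zeta,y^v)-\mathcal S(\zeta,y)|\le|a|\,|\langle G,Me_v\rangle|+Ca^2\sum_{j\in S}\sum_u|\phi_u|M_{u+j,v}^2,$$
where
$$G=\sum_u\sum_{j\in S}\phi_u\big((\partial_jH)_u(\zeta+y)-\bar H_j\big)e_{u+j}.$$
On the event in (4.1) we have $|a|\le2+|\zeta_v'|$. This bound is independent of $\zeta$ and has a finite fourth moment. By the Cauchy–Schwarz inequality,
$$\sum_v\Big(\sum_u|\phi_u|M_{u+j,v}^2\Big)^2\le\|M\|^2\sum_u\phi_u^2\|M^*e_{u+j}\|^2\le9\mathcal E .$$

It remains to bound $\mathbb E\sum_v\langle G,Me_v\rangle^2=\mathbb E\|M^*G\|^2$. Let $G^0$ be $G$ with $y$ replaced by $0$. Then $\mathbb E\|G-G^0\|^2\le C\mathcal E$. The variables $(\partial_jH)_u(\zeta)-\bar H_j$ are bounded and centered, and those with indices $u,u'$ are independent unless $u-u'\in S-S$. Therefore
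$$\mathbb E\|M^*G^0\|^2\le C\sum_{u,j}\phi_u^2\|M^*e_{u+j}\|^2\le C\mathcal E.\qquad\square$$

*Proof of Lemma 3.4.* – It is enough to obtain (3.3) together with (3.4) with upper limits at most $C\varepsilon$, for each fixed $\varepsilon>0$. One then lets $\varepsilon=\varepsilon_N\to0$ slowly.

*Step 1: an auxiliary function.* The functions $\partial^*\rho_1=-(g\rho_1)'/g$, with $\rho_1\in C_c^\infty(\{g>0\})$, are dense among the centered elements of $L^2(g)$. Indeed, let $f\in L^2(g)$ be orthogonal to all of them. On compact subsets of the interval $\{g>0\}$, both $g$ and $1/g$ belong to the Sobolev space $H^1$. Approximating $\varphi/g$ in $H^1$ by functions $\rho_1$, we get $\int f\varphi'=0$ for all $\varphi\in C_c^\infty(\{g>0\})$. Hence $f$ is constant.

We can therefore make $\|\partial^*\rho_1(\zeta_0)-\zeta_0\|_2$ arbitrarily small. Then $\mathbb E\rho_1(\zeta_0)=\mathbb E\zeta_0\partial^*\rho_1(\zeta_0)$ is close to $1$. For $\rho=\rho_1-\mathbb E\rho_1(\zeta_0)$ we have $\partial^*\rho=\partial^*\rho_1-s\,\mathbb E\rho_1(\zeta_0)$, so we can arrange that
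$$\|s(\zeta_0)+\partial^*\rho(\zeta_0)-\zeta_0\|_2\le\varepsilon.\tag{4.2}$$

*Step 2: the vector field.* Put $\phi=\Lambda_I\omega-n^{-1/2}c_0\kappa I^{-1}\mathbf 1_A$. By (1.6), $B\phi=m_N$, and $\|\phi\|\le C$. Let $\Gamma$ be the diagonal operator with entries $\omega_u\mathbf 1(u\notin A)$. Define
$$\xi_\tau=\Theta_\tau^{-1}\big(\phi+Q\Gamma\rho(\zeta)+n^{-1/2}PT_c\zeta\big),\qquad \delta_{N,\tau}=\delta(\xi_\tau).$$
Then $B\Theta_\tau\xi_\tau=m_N+n^{-1/2}BT_c\zeta=dY_\tau/d\tau$, and (3.3) follows from (3.2).

We have $\|\Theta_\tau^{-1}-\mathrm{Id}\|=O(n^{-1/2})$. By Lemma 3.1,
$$\|Q\Gamma-\Gamma\|_{HS}^2=\sum_{u\notin A}\omega_u^2q_u\to0,\qquad n^{-1/2}\|(P-\mathbf 1_A)T_c\|_{HS}\to0.$$
So, by Lemma 3.2, $\delta_{N,\tau}$ differs by $o(1)$ in $L^2$ from
$$\delta\big(\phi+\Gamma\rho(\zeta)+n^{-1/2}\mathbf 1_AT_c\zeta\big)=\Delta_N+\sum_{u\notin A}\omega_u\big(s(\zeta_u)+\partial^*\rho(\zeta_u)-\zeta_u\big).$$
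By (4.2), the last sum has norm at most $\varepsilon\|\omega\|$. This proves the first part of (3.4).

*Step 3: the statistic.* Let $S=\{0\}\cup\operatorname{supp}c$, and put
$$h^0(z)=z-s(z)/I,\qquad H^0(z)=c_0r(z_0)+s(z_0)\sum_{j\ne0}c_jz_j.$$
Then $h^0(\zeta_0)$ is orthogonal to $s(\zeta_0)$, and $H^0_0(\zeta)$ is orthogonal to each $s(\zeta_j)$, $j\in S$. Moreover,
$$\Delta_N=\langle\omega,\zeta\rangle-\sum_{u\in A}\omega_uh^0(\zeta_u)+n^{-1/2}\sum_{u\in A}H^0_u(\zeta).\tag{4.3}$$
A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence there are smooth, compactly supported $h$ and $H$, within $\varepsilon$ of $h^0$ and $H^0$ in $L^2$, which satisfy the same orthogonality relations. By integration by parts, these relations say that $\mathbb Eh'(\zeta_0)=0$ and $\bar H_j=0$ for $j\in S$.

Write $\omega=B^*w$. For $Y\in\mathbb R^A$ put $z(Y)=B^*R^{-1}Y$ and
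$$U_N(Y)=\langle w,Y\rangle-\sum_{u\in A}\omega_uh(z_u(Y))+n^{-1/2}\sum_{u\in A}H_u(z(Y)).$$
After centering, $\langle w,Y_\tau\rangle$ equals $\langle\Theta_\tau^*\omega,\zeta\rangle$, which differs from $\langle\omega,\zeta\rangle$ by $O(n^{-1/2})$ in $L^2$. Next, $z(Y_\tau)=\zeta+y$ with
$$y=\tau P\phi+(P\Theta_\tau-\mathrm{Id})\zeta,\qquad \mathbb Ey_u^2\le(P\phi)_u^2+2Q_{uu}+C/n .$$
By Lemma 3.1 and the assumption on $A_N$,
$$\sum_{u\in A}\omega_u^2\,\mathbb Ey_u^2\le\|\phi\|^2\max_u\omega_u^2+2\sum_u\omega_u^2q_u+C/n\to0,\qquad \frac1n\sum_{u\in A}\sum_{j\in S}\mathbb Ey_{u+j}^2\to0 .$$
By Lemma 1.4, we may replace $z(Y_\tau)$ by $\zeta$ in the two centered sums, with an error $o(1)$ in $L^2$. The terms of the resulting sums are finitely dependent, so replacing $h,H$ by $h^0,H^0$ costs at most $C\varepsilon$. In view of (4.3), this proves the second part of (3.4). $\square$

## 5. Proofs of Theorems 1.2 and 1.3

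We first check the claim made about (1.2). The functions $L^\beta b_{[Lx]}$ converge a.e. to $K(x)$ and are bounded by $C|x|^{-\beta}$. So they converge in $L^1$ on the unit ball and in $L^2$ outside it, and their Fourier transforms converge in $L^2_{\rm loc}$. These transforms equal $L^{-\gamma}\hat b(\lambda/L)$ up to a factor which tends to $1$ locally uniformly.

*Proof of Theorem 1.2.* – Let $\mathcal R$ be the closure in $L^2(\mathbb R^d)$ of $\{K*W:W\in C_c^\infty(D)\}$. By (1.9), $|k(\lambda)|\ge C^{-1}|\lambda|^{-\gamma}$. Multiplying $v$ by a cut-off function and using Parseval's identity, we get
$$\Big|\int vW\Big|\le C\|v\|_{C^d([-1,2]^d)}\|K*W\|.\tag{5.1}$$
Thus $K*W\mapsto\int vW$ extends to a bounded functional $\ell_v$ on $\mathcal R$.

Let $\Lambda_I$ also denote multiplication by $1/I$ on $D$ and by $1$ elsewhere. If $\Omega_I$ maximizes $2\ell_v(\Omega)-\langle\Omega,\Lambda_I\Omega\rangle$ over $\mathcal R$, then $\Lambda_I\Omega_I$ satisfies the constraint in (1.10). By the Cauchy–Schwarz inequality it is the minimizer, and the maximum equals $\mathcal J_I(v)$.

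Identify $\phi\in\ell^2$ isometrically with the step function $N^{d/2}\phi_{\lceil Nx\rceil}$. For $w\in\mathbb R^A$ put
$$W_N=N^{\gamma-d/2}\sum_{t\in A}w_t\delta_{t/N},\qquad k_N(\lambda)=N^{-\gamma}\hat b(\lambda/N),$$
where $\delta_x$ is a point mass. Then
$$\langle w,m_N\rangle=\langle W_N,v\rangle,\qquad \|B^*w\|^2=(2\pi)^{-d}\int_{N\Pi}|k_N\hat W_N|^2.\tag{5.2}$$
The Fourier transform of the step function $B^*w$ is $k_N\hat W_N$, up to a factor which tends to $1$ locally uniformly. We need two facts.

(a) *If $B^*w_N$ is bounded, then along a subsequence $B^*w_N$ converges weakly to some $\Omega\in\mathcal R$, and $\langle w_N,m_N\rangle\to\ell_v(\Omega)$.*

By (1.9), (5.2) and the periodicity of $\hat W_N$, we have $\|W_N\|_{H^{-d}}\le C\|B^*w_N\|$. In particular,
$$|\langle w_N,m_N\rangle|\le C\|B^*w_N\|.\tag{5.3}$$
Along a subsequence, $W_N$ converges weakly in $H^{-d}$ to a distribution $W$ supported in $\bar D$. Then $\hat W_N\to\hat W$ locally uniformly, so $B^*w_N$ converges weakly to the function $\Omega$ with $\hat\Omega=k\hat W$.

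Now contract $W$ slightly towards the centre of $D$ and mollify it. This gives functions $W'\in C_c^\infty(D)$ with $\int vW'\to\langle W,v\rangle$. Since $k$ is homogeneous and dilations act continuously on $L^2$, we also have $k\hat W'\to k\hat W$ in $L^2$. Hence $\Omega\in\mathcal R$ and $\ell_v(\Omega)=\langle W,v\rangle$.

(b) *If $W\in C_c^\infty(D)$ and $w_{N,t}=N^{-\gamma-d/2}W(t/N)$, then $B^*w_N\to K*W$ in norm, and $\langle w_N,m_N\rangle\to\int vW$.*

By Poisson summation, $\hat W_N\to\hat W$ locally uniformly, and $|\hat W_N(\lambda)|\le C(1+|\lambda|)^{-d}$ on $N\Pi$. For $1\le L\le\pi\sqrt d\,N$,
$$\int_{|\lambda|\le L}|k_N|^2=L^{d-2\gamma}\int_{|\lambda|\le1}|k_{N/L}|^2\le CL^{d-2\gamma}.$$
So the integrals in (5.2) have uniformly small tails, and $\|B^*w_N\|\to\|K*W\|$. Together with the local convergence of the Fourier transforms, this proves (b).

Put $a=c_0\kappa/I$. The step function of $n^{-1/2}\mathbf 1_A$ is $\mathbf 1_D$. The vector (1.6) maximizes
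$$2\langle w,m_N\rangle+2a\langle B^*w,\mathbf 1_D\rangle-\langle B^*w,\Lambda_IB^*w\rangle$$
among the vectors $B^*w$, and the maximum is $\langle\omega_N,\Lambda_I\omega_N\rangle$. By (5.3), $\omega_N$ is bounded.

Consider the corresponding functional $2\ell_v(\Omega)+2a\langle\Omega,\mathbf 1_D\rangle-\langle\Omega,\Lambda_I\Omega\rangle$ on $\mathcal R$, and let $\Omega^a$ be its unique maximizer. By (b), the lower limit of the discrete maxima is at least its maximum $\langle\Omega^a,\Lambda_I\Omega^a\rangle$. By (a) and weak lower semicontinuity of the norm, the upper limit is no larger, and every weak limit point of $\omega_N$ equals $\Omega^a$.

Weak convergence and convergence of the weighted norms give $\omega_N\to\Omega^a$ in $L^2(\mathbb R^d)$. This implies (1.7). The case $a=0$ gives the limit $\mathcal J_I(v)$. $\square$

*Proof of Theorem 1.3.* – Write $\mathcal J_I=\mathcal J_I(1)$, and let $\Phi_I$ be the minimizer in (1.10). Clearly $0<\mathcal J_1\le\mathcal J_I\le I\mathcal J_1$.

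(i) We match Taylor coefficients using exterior data, as in [9]. The distribution $K$ is not supported at the origin, because $k$ is not a polynomial. Fix $p\ge1$. On $\mathbb R^d\setminus\{0\}$, $K$ is not a linear combination of its derivatives of orders $1,\dots,p-1$, since these are homogeneous of other degrees. Hence there is $\Psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that the smooth function
$$f(x)=\int K(y-x)\Psi(y)\,dy$$
equals $1+O(|x|^p)$ near $0$.

For large $L$, the function $L^{-\gamma}\Psi(\cdot/L)$ vanishes on $D$, has squared norm $CL^{d-2\gamma}$, and satisfies the constraint for $v=f(\cdot/L)$. The function $1-f(\cdot/L)$ is $O(L^{-p})$ in $C^d([-1,2]^d)$. By (5.1),
$$\mathcal J_I\le2\mathcal J_I\big(f(\cdot/L)\big)+2I\mathcal J_1\big(1-f(\cdot/L)\big)\le C\big(L^{d-2\gamma}+IL^{-2p}\big).$$
Taking $L=I^{1/(2p)}$ with $p$ large, we get $\mathcal J_I=O(I^\varepsilon)$.

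Suppose that $\mathcal J_I=I\mathcal J_1$ for some $I>1$. Testing (1.10) with $\Phi_1$ shows that $\Phi_1$ vanishes outside $D$. Since $\Phi_1\in\mathcal R$, every $\Phi$ satisfying the constraint has $\langle\Phi,\Phi_1\rangle=\|\Phi_1\|^2$, and so $\int_D\Phi^2\ge\mathcal J_1$. Then $\mathcal J_{I'}\ge I'\mathcal J_1$ for all $I'$, which contradicts the bound just proved.

(ii) Let $\gamma$ be an even integer. Test the constraint with $W=(-\Delta)^{\gamma/2}\varphi$, where $\varphi\in C_c^\infty(D)$. Then $K*W=\varphi$ and $\int W=0$. So every $\Phi$ satisfying the constraint vanishes on $D$, and $\mathcal J_I=\mathcal J_1$.

Now let $\gamma$ not be an even integer, and suppose that $\mathcal J_I=\mathcal J_1$. Then $\Phi_I$ vanishes on $D$. We use an argument going back to Riesz [19]. With $\beta=d-\gamma$, the integral $\int|x-y|^{-\beta}\Phi_I(y)\,dy$ is a non-zero constant for $x\in D$. We have
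$$\Delta|x|^{-\beta-2j}=(\beta+2j)(2j+2-\gamma)|x|^{-\beta-2j-2},$$
and none of these coefficients is zero. Hence $\int|x-y|^{-\beta-2j}\Phi_I(y)\,dy=0$ for all $j\ge1$ and $x\in D$.

Fix $x\in D$, and consider the image of the finite signed measure $|x-y|^{-\beta}\Phi_I(y)\,dy$ under $y\mapsto|x-y|^{-2}$. It has bounded support and no atom at $0$, and all its moments of order $j\ge1$ vanish. By the Weierstrass theorem it is zero. This is impossible, because its total mass is not zero.

(iii) The new filters are real and have the same $|\hat b|$. They satisfy (1.9) with $k$ replaced by $ke^{ij\lambda_1/|\lambda|}$. Let $\mathcal U_j$ be the unitary Fourier multiplier with symbol $e^{ij\lambda_1/|\lambda|}$. It maps the constraint set for $b$ onto that for the $j$th filter. So $\mathcal J_1$ is unchanged, and the new value of $\mathcal J_I$ is at most
$$\mathcal J_1+(I-1)\int_D(\mathcal U_j\Phi_1)^2 .$$
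For $d\ge2$, the map $\lambda\mapsto\lambda_1/|\lambda|$ sends absolutely continuous measures to absolutely continuous measures. If $\hat\Phi\in L^1\cap L^2$, the Riemann–Lebesgue lemma therefore gives $\mathcal U_j\Phi\to0$ pointwise and boundedly, hence in $L^2(D)$. By density, the same holds for $\Phi_1$. $\square$

## 6. Proof of Proposition 2.1

Put $\mathbf J_{N,J}=a_N^{-2}V^*R_J^{-1}V$. Then
$$a_N(\hat\theta(h,J)-\theta)=\mathbf J_{N,J}^{-1}\,\Xi(h,J),$$
where each coordinate of $\Xi(h,J)$ has the form
$$\langle\omega^J,\zeta\rangle-\sum_{u\in A}\omega^J_u\big(h(\hat\zeta_u)-\mathbb Eh(\hat\zeta_u)\big),\qquad \omega^J=B^*R_J^{-1}m,$$
and $m$ is a column of $a_N^{-1}V$. We argue one coordinate at a time.

Since $R_J\ge R/J$, Theorem 1.2 gives $\|\omega^J\|\le CJ$. From $\partial_J\omega^J=-B^*R_J^{-1}B(\partial_J\Lambda_J)\omega^J$ we then get $\|\partial_J\omega^J\|\le C$. So $\omega^J$ and $\mathbf J_{N,J}$ are Lipschitz in $J$ on bounded sets, uniformly in $N$.

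Next, $y=\hat\zeta-\zeta=-(Q+P_V)\zeta$, where $P_V$ is the orthogonal projection, of rank $p$, onto the range of $B^*R^{-1}V$. Thus $\mathbb Ey_u^2=Q_{uu}+(P_V)_{uu}\le1$ does not depend on $g$. By Lemma 3.1, Theorem 1.2 and the Lipschitz property, for each fixed $l$,
$$\epsilon_N(l):=\max_m\sup_{1\le J\le l}\sum_{u\in A}(\omega_u^J)^2\,\mathbb Ey_u^2+\frac1n\Big(1+\sum_{u\in A}\mathbb Ey_u^2\Big)\to0 .$$

Recall that $h^0(z)=z-s(z)/I$, so that $|\mathbb Eh'(\zeta_0)|\le\sqrt I\,\|h-h^0\|_{L^2(g)}$. For non-random $h$ and $J\le l$, Lemma 1.4 gives
$$\Big\|\Xi(h,J)-\sum_u\omega^I_u\eta_u\Big\|_2\le C\Big(\|h\|\,\epsilon_N(l)^{1/2}+J\|h-h^0\|_{L^2(g)}+|J-I|\Big).\tag{6.1}$$
By Theorems 1.1 and 1.2, the vector with coordinates $\sum_u\omega_u^I\eta_u$ converges in law to $N(0,\mathbf J_I)$, and $\mathbf J_{N,I}\to\mathbf J_I$. Part (i) follows by letting $h_N\to h^0$ in $L^2(g)$ so slowly that $\|h_N\|\,\epsilon_N(I)^{1/2}\to0$.

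For (ii), let $\alpha$, $I_l$ and $h_l$ be defined like $\hat\alpha$, $\hat I$ and $\hat h$, with the averages over $\hat\zeta_u$ replaced by expectations under $g$. Since $\mathbb E\psi_i'(\zeta_0)=\mathbb E\psi_i(\zeta_0)s(\zeta_0)$, the vector $\alpha$ minimizes
$$\Big\|\sum_{i\le l}\alpha_i\psi_i-s\Big\|_{L^2(g)}^2+|\alpha|^2/l .$$
The $\psi_i$ span a dense subspace of the odd functions in $L^2(g)$, and $s$ is odd. Hence $I_l\to I$ and $h_l\to h^0$ in $L^2(g)$ as $l\to\infty$.

Below, $C_l$ denotes constants depending only on $l$. The $\psi_i$ and their first two derivatives are bounded by $1$. Therefore $|\alpha|+|\hat\alpha|+\|h_l\|\le C_l$, and
$$\mathbb E\big(|\hat\alpha-\alpha|+|\hat I-I_l|\big)\le C_l\,\epsilon_N(l)^{1/2}.\tag{6.2}$$
For any vector $\alpha'$ we can write
$$\Xi\Big(z-J^{-1}\sum_i\alpha_i'\psi_i,\ J\Big)=\Xi_0(J)+\sum_i\alpha_i'\,\Xi_i(J),$$
where
$$\Xi_0(J)=\langle\omega^J,\zeta\rangle-\sum_{u\in A}\omega_u^J\hat\zeta_u,\qquad \Xi_i(J)=J^{-1}\sum_{u\in A}\omega^J_u\psi_i(\hat\zeta_u).$$
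These variables are centered by symmetry. By Lemma 1.4 and the bounds on $\omega^J$, they and their derivatives in $J$ have $L^2$ norm at most $Cl$ on $[1,l]$. Their sup-norms and their Hölder constants of order $1/2$ on $[1,l]$ are thus $O_P(l^{3/2})$. With (6.2), this yields
$$\Xi(\hat h,\hat I)-\Xi(h_l,I_l)=O_P\big(C_l\,\epsilon_N(l)^{1/4}\big),$$
uniformly in $l\ge2$ and $N$ with $\epsilon_N(l)\le1$.

Choose $l_N\to\infty$ so slowly that $C_{l_N}\epsilon_N(l_N)^{1/4}\to0$. This choice does not involve $g$. Then (6.1) applies to $h_{l_N}$ and $I_{l_N}$, and $\mathbf J_{N,\hat I}\to\mathbf J_I$ in probability. This proves (ii). $\square$

## REFERENCES

[1] R.K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, Ann. Statist. 2 (1974) 1095–1107.

[2] S. Artstein, K.M. Ball, F. Barthe, A. Naor, On the rate of convergence in the entropic central limit theorem, Probab. Theory Related Fields 129 (2004) 381–390.

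[3] J. Beran, M estimators of location for Gaussian and related processes with slowly decaying serial correlations, J. Amer. Statist. Assoc. 86 (1991) 704–708.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] F.J. Breidt, R.A. Davis, K.-S. Lii, M. Rosenblatt, Maximum likelihood estimation for noncausal autoregressive processes, J. Multivariate Anal. 36 (1991) 175–198.

[6] S. Cohen, F. Gamboa, C. Lacaux, J.-M. Loubes, LAN property for some fractional type Brownian motion, ALEA 10 (2013) 91–106.

[7] D.D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Ann. Inst. Statist. Math. 37 (1985) 271–288.

[8] R. Dahlhaus, Efficient location and regression estimation for long range dependent regression models, Ann. Statist. 23 (1995) 1029–1047.

[9] S. Dipierro, O. Savin, E. Valdinoci, All functions are locally $s$-harmonic up to a small error, J. Eur. Math. Soc. 19 (2017) 957–966.

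[10] P. Doukhan, G. Lang, D. Surgailis, Asymptotics of weighted empirical processes of linear fields with long-range dependence, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 879–896.

[11] E. Gassiat, Estimation semi-paramétrique d'un modèle autorégressif stationnaire multiindice non nécessairement causal, Ann. Inst. H. Poincaré Probab. Statist. 26 (1990) 181–205.

[12] E. Gassiat, Adaptive estimation in noncausal stationary AR processes, Ann. Statist. 21 (1993) 2022–2042.

[13] L. Giraitis, H.L. Koul, D. Surgailis, Asymptotic normality of regression estimators with long memory errors, Statist. Probab. Lett. 29 (1996) 317–335.

[14] J. Hájek, A characterization of limiting distributions of regular estimates, Z. Wahrsch. Verw. Geb. 14 (1970) 323–330.

[15] M. Hallin, M. Taniguchi, A. Serroukh, K. Choy, Local asymptotic normality for regression models with long-memory disturbance, Ann. Statist. 27 (1999) 2054–2080.

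[16] H.L. Koul, K. Mukherjee, Asymptotics of R-, MD- and LAD-estimators in linear regression models with long range dependent errors, Probab. Theory Related Fields 95 (1993) 535–553.

[17] J.-P. Kreiss, On adaptive estimation in stationary ARMA processes, Ann. Statist. 15 (1987) 112–133.

[18] K.-S. Lii, M. Rosenblatt, Maximum likelihood estimation for nonGaussian nonminimum phase ARMA sequences, Statist. Sinica 6 (1996) 1–22.

[19] M. Riesz, Intégrales de Riemann–Liouville et potentiels, Acta Sci. Math. (Szeged) 9 (1938) 1–42.

[20] A.R. Swensen, The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend, J. Multivariate Anal. 16 (1985) 54–70.

[21] T. Takabatake, J. Yu, C. Zhang, Optimal estimation for general Gaussian processes, Preprint, arXiv:2509.04987, 2025.

[22] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

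[23] R. Zamir, A proof of the Fisher information inequality via a data processing argument, IEEE Trans. Inform. Theory 44 (1998) 1246–1250.
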